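# The Size of the Oracle Needed to Estimate Cluster Points of Relative Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

When independent outcomes from a finite set are drawn with probabilities that vary freely within a set $\mathcal M$, relative frequencies may diverge, and their set of cluster points takes over the role of the limit. Fröhlich and Williamson conjectured that this set cannot be estimated with lower probability one without an oracle. For every $\mathcal M$ with at least two elements we prove a precise form of the conjecture: each estimator succeeds with lower probability zero at all cluster sets outside a meagre family. We then determine how large the oracle must be. The least number of possible answers that permits asymptotic error $\varepsilon>0$ equals the length of the longest chain of nested cluster sets with successive distances above $2\varepsilon$. For $k$ outcomes, unrestricted probabilities and $\varepsilon\le 1/2$, this amounts to $\frac k2\log_2(1/\varepsilon)+O(k)$ bits for the lower prevision on $[0,1]$-valued gambles. For the cluster set itself, in Hausdorff distance, the number of answers is asymptotically a sphere-packing number. We also find the optimal asymptotic error on every family of cluster sets. As in the conjecture, our lower bounds allow frequencies to oscillate arbitrarily slowly.

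## 1 Introduction

A frequentist probability has empirical content because it can be approached from data. If relative frequencies converge, the current frequency is a consistent estimate of their limit. If they diverge, their cluster points still define a coherent lower prevision (Walley & Fine, 1982; Fröhlich et al., 2024), but it is no longer clear how to approach it. At no finite time do we know whether a region that the frequencies once visited will be visited again.

Fröhlich & Williamson (2024) study this *aggregate irregularity* for independent trials with probabilities from a set $\mathcal M$. They characterize the possible cluster sets $\mathcal N$ and attach to each one a lower probability on data sequences. After showing that the estimator of Walley & Fine (1982) can fail to converge, they conjecture that no estimator recovers $\mathcal N$ with lower probability one unless it has access to an oracle (their Section 5.2).

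The conjecture needs an interpretation, since for any one $\mathcal N$ the constant estimator succeeds. We therefore ask for which $\mathcal N$ a single estimator can succeed, and how much it must be told in order to succeed for all of them. For finitely many outcomes and $|\mathcal M|\ge2$, the answers are as follows.

- **Without an oracle,** an estimator's lower probabilities of success sum to at most one along any chain of nested cluster sets, and they vanish outside a meagre family (Theorem 3.3). A single data model defeats all computable estimators almost surely (Theorem 3.4).
- **Within a known family of cluster sets,** the optimal asymptotic error is exactly half of a quantity we call the nesting gap (Theorem 4.2). As a consequence, knowing one real number, the average imprecision, makes the entire lower prevision consistently estimable.
- **With a finite oracle,** the number of answers needed for error $\varepsilon>0$ is exactly the length of the longest $2\varepsilon$-separated chain (Theorem 5.2). If $\mathcal M$ has affine dimension $d$, this length is of order $\varepsilon^{-d}$ for the cluster set and of order $\varepsilon^{-(d+1)/2}$ for the lower prevision (Theorem 5.3).

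Section 2 fixes the models and error criteria. Sections 3, 4 and 5 treat the three situations in turn, with comparisons to earlier work in Sections 3.1 and 5.1. The longer proofs are in the appendix.

*General notation.* We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{co}$ for the convex hull and $\operatorname{CP}$ for the set of cluster points of a sequence. The unit ball of $\mathbb R^d$ has volume $\kappa_d$, with $\kappa_0=1$. A *chain* is a family of sets that is totally ordered by inclusion.

## 2 Data Models and Estimators

Let $\Omega$ have $k\ge2$ elements, and let $\Delta^k\subset\mathbb R^k$ be the simplex of probabilities on $\Omega$, which has diameter $\sqrt2$. Throughout, we fix $\mathcal M\subseteq\Delta^k$ with at least two elements. Its closed convex hull is $K$, of dimension $d\ge1$.

Let $\mathcal K$ be the space of nonempty compact subsets of $K$ with the Hausdorff metric $d_H$, and let $\mathcal C$ consist of its connected members. Both spaces are compact. For nonempty compact $A\subset\mathbb R^k$, put
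$$A^\delta=\{p\in K:\operatorname{dist}(p,A)\le\delta\},\qquad U_\delta(A)=\{p\in K:\operatorname{dist}(p,A)<\delta\}.$$

A sequence $m=(m_1,m_2,\dots)\in\mathcal M^\infty$ defines an independent product $P_m$ on $\Omega^\infty$. Write $\bar m_n=\frac1n\sum_{i\le n}m_i$, and let $r_n\in\Delta^k$ be the vector of relative frequencies after $n$ outcomes. The strong law gives $r_n-\bar m_n\to0$, and hence $\operatorname{CP}(r_n)=\operatorname{CP}(\bar m_n)$, $P_m$-almost surely. By the main theorem of Fröhlich & Williamson (2024), the sets arising in this way are exactly the members of $\mathcal C$. Their conjecture concerns the following model.

**Definition 2.1.** For $\mathcal N\in\mathcal C$ and Borel $E\subseteq\Omega^\infty$, let
$$\mathcal M^\infty_{\to\mathcal N}=\{m\in\mathcal M^\infty:\operatorname{CP}(\bar m_n)=\mathcal N\},\qquad \underline P_{\mathcal N}(E)=\inf\{P_m(E):m\in\mathcal M^\infty_{\to\mathcal N}\}.$$

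### 2.1 Error Criteria

A gamble is a vector $\ell\in\mathbb R^k$. A set $A\in\mathcal K$ has lower prevision $\underline R_A(\ell)=\min_{p\in A}\langle\ell,p\rangle$ and upper prevision $\overline R_A(\ell)=-\underline R_A(-\ell)$. On a data sequence with $\operatorname{CP}(r_n)=\mathcal N$,
$$\underline R_{\mathcal N}(\ell)=\liminf_{n\to\infty}\frac1n\sum_{i=1}^n\ell(\omega_i).$$
A decision maker may need only some of these numbers, so we allow several ways of measuring error.

**Definition 2.2.** A *criterion* $\rho$ is either $d_H$ or, for a nonempty bounded set of gambles $\mathcal L$,
$$\rho_{\mathcal L}(A,B)=\sup_{\ell\in\mathcal L}|\underline R_A(\ell)-\underline R_B(\ell)|.$$
For $\mathcal L=[0,1]^k$ we write $\rho_{\rm prev}$. An *estimator* is any sequence of maps $\hat N_n:\Omega^n\to\mathcal K$. It is *$\varepsilon$-accurate at $\mathcal N$* if
$$\underline P_{\mathcal N}\Big(\limsup_n\rho(\hat N_n,\mathcal N)\le\varepsilon\Big)=1,$$
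and *consistent at $\mathcal N$* if this holds with $\varepsilon=0$.

Estimators may depend on $\mathcal M$ and need not be computable. We use three properties of the criteria, proved in Appendix A.1.

**Lemma 2.3.** *Every criterion satisfies the following on $\mathcal K$.*

- **D1.** *$\rho$ is a pseudometric bounded by a constant multiple of $d_H$.*
- **D2.** *If $A\subseteq B\subseteq B'$, then $\rho(A,B')\ge\max\{\rho(A,B),\rho(B,B')\}$.*
- **D3.** *For every $A$ and $\varepsilon\ge0$ there is $A^{[\varepsilon]}\in\mathcal K$ with $\rho(A^{[\varepsilon]},B)\le\max\{\varepsilon,\rho(A,B)-\varepsilon\}$ for all $B\supseteq A$.*

In words, D3 provides one estimate that is within $\varepsilon$ of every superset of $A$ at distance at most $2\varepsilon$ from $A$.

## 3 Estimation Without an Oracle

The obstruction is already visible for a coin.

**Example 3.1.** Identify a probability with the chance of heads, and let $\mathcal M=\{1/3,2/3\}$. The overlapping candidates $[0.4,0.5]$ and $[0.45,0.55]$ can be told apart in the limit: report the first if the latest frequency outside $[0.42,0.53]$ was too low, and the second otherwise. The nested candidates $[0.4,0.5]$ and $[0.45,0.5]$ behave differently. Frequencies can remain in the smaller interval until the estimator accepts it, then sweep the larger interval once, and repeat this forever.

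To turn this into an inequality, call any sequence of maps $u_n:\Omega^n\to[0,1]$ a *score*, and define its guaranteed value as
$$v_{\mathcal N}(u)=\inf_{m\in\mathcal M^\infty_{\to\mathcal N}}\ \liminf_{n\to\infty}\mathbb E_{P_m}[u_n].$$
If $u_n$ is the indicator of an event $E_n$, Fatou's lemma gives
$$v_{\mathcal N}(u)\ge\underline P_{\mathcal N}(E_n\text{ holds for all large }n).\tag{1}$$

**Theorem 3.2 (Chain inequality).** *Let $\mathcal N_1\subseteq\dots\subseteq\mathcal N_L$ belong to $\mathcal C$. If scores $u^1,\dots,u^L$ satisfy $\sum_ju_n^j\le s$ pointwise for all $n$, then*
$$\sum_{j=1}^Lv_{\mathcal N_j}(u^j)\le s.$$

The proof is in Appendix A.2. Constant scores achieve any values in $[0,1]$ that this inequality permits. Along a chain, therefore, the data guarantee no more than guessing does. A score may also be the success probability of a randomized procedure, or the fraction of correct answers so far, so these relaxations obey the same bound.

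We can now state our form of the conjecture. Recall that a set is *meagre* if it is a countable union of nowhere dense sets.

**Theorem 3.3.** *For any estimator, let $\pi(\mathcal N)=\underline P_{\mathcal N}\big(d_H(\hat N_n,\mathcal N)\to0\big)$.*

*(a) The sum of $\pi$ over any chain in $\mathcal C$ is at most $1$. In particular, $\pi$ vanishes on all but countably many members of the chain.*

*(b) The set $\{\mathcal N:\pi(\mathcal N)>0\}$ is meagre in $\mathcal C$.*

*Proof.* For (a), take finitely many distinct members $\mathcal N_j$ of the chain, and choose $\varepsilon>0$ below half of their smallest mutual distance. At each $n$, the events $\{d_H(\hat N_n,\mathcal N_j)\le\varepsilon\}$ are disjoint. Apply (1) and Theorem 3.2 with $s=1$. Part (b) is proved in Appendix A.3. ∎

There are only countably many computable estimators. So if we read "without an oracle" as "computable", the conjecture holds for each fixed $\mathcal N$ outside a meagre set, with lower probability zero.

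A lower probability is an infimum, and the measures approaching it may depend on the estimator. The next theorem constructs one measure that works against countably many estimators at once, even when only one number is to be estimated.

**Theorem 3.4.** *Let $\ell$ be a gamble whose expectation is not constant on $\mathcal M$. For any countable collection of real-valued estimators $T^e_n:\Omega^n\to\mathbb R$, $e\in\mathbb N$, there is $m\in\mathcal M^\infty$ such that*
$$P_m\Big(\text{for some }e,\ \ T^e_n\to\liminf_{j\to\infty}\frac1j\sum_{i=1}^j\ell(\omega_i)\Big)=0.$$

The proof is in Appendix A.4. Taking $T_n=\underline R_{\hat N_n}(\ell)$ covers estimators of the cluster set. Thus an oracle that picks one of countably many estimators cannot deliver consistency, even if it first inspects the whole infinite data sequence.

### 3.1 A Comparison to Walley & Fine's Estimator and Subsequent Work

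Walley & Fine (1982) minimize relative frequencies over a window whose endpoints are chosen in advance. The negative result of Fröhlich & Williamson (2024) covers every such choice, using oscillations that are slow relative to the window. Theorems 3.2–3.4 cover arbitrary procedures. Kumar & Fine (1985) obtain estimability by keeping only those sequences of probabilities for which a given window works. In the next section we instead restrict the cluster sets and leave the speed of oscillation free.

Cattaneo (2017) asks when the imprecise probability governing the individual trials is estimable, and finds that it is so only in very limited settings. For that target, two overlapping candidates share an i.i.d. law. Our target is determined by the infinite data sequence, and overlap need not do any harm (Example 3.1).

Concatenating ever longer blocks to defeat an estimator is a classical method; see Gold (1967), Kelly (1996) and Nobel et al. (1998). The bare statement that no estimator converges correctly on every individual sequence is a routine instance of it. What we add is control of the success probabilities, together with the matching upper bounds below.

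## 4 Estimation Within a Family of Cluster Sets

Suppose we know that $\mathcal N$ lies in a nonempty family $\mathcal F\subseteq\mathcal C$. Let $\overline{\mathcal F}$ be its closure with respect to $d_H$.

**Definition 4.1.** The *nesting gap* of $\mathcal F$ is
$$\gamma_\rho(\mathcal F)=\sup\{\rho(G,\mathcal N):\mathcal N\in\mathcal F,\ G\in\overline{\mathcal F},\ G\subseteq\mathcal N\}.$$

**Theorem 4.2.** *Let $\rho$ be a criterion and $\varepsilon\ge0$. Some estimator is $\varepsilon$-accurate at every member of $\mathcal F$ if and only if $\gamma_\rho(\mathcal F)\le2\varepsilon$. More precisely:*

*(a) If $\gamma_\rho(\mathcal F)\le2\varepsilon$, one estimator satisfies $\limsup_n\rho(\hat N_n,\mathcal N)\le\varepsilon$ on every data sequence with $\operatorname{CP}(r_n)=\mathcal N\in\mathcal F$.*

*(b) If $\gamma_\rho(\mathcal F)>2\varepsilon$, every estimator has $\underline P_{\mathcal N}(\limsup_n\rho(\hat N_n,\mathcal N)\le\varepsilon)\le1/2$ for some $\mathcal N\in\mathcal F$.*

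*Proof.* For (a), we look back just far enough to have seen a whole member of $\mathcal F$. Put $W_{j,n}=\{r_j,\dots,r_n\}$. Let $j(n)$ be the largest $j\le n$ for which $(W_{j,n})^{2/j}$ contains a member of $\mathcal F$, and let $G_n$ be such a member. The index $j=1$ always qualifies. Output $\hat N_n=G_n^{[\varepsilon]}$.

Suppose $\operatorname{CP}(r_n)=\mathcal N\in\mathcal F$. For fixed $j$, the open balls of radius $2/j$ around $r_j,r_{j+1},\dots$ cover $\mathcal N$, and so do finitely many of them. Hence $j(n)\to\infty$. Since $\operatorname{dist}(r_i,\mathcal N)\to0$,
$$\max_{p\in G_n}\operatorname{dist}(p,\mathcal N)\le\frac2{j(n)}+\sup_{i\ge j(n)}\operatorname{dist}(r_i,\mathcal N)\longrightarrow0.\tag{2}$$
Every subsequential limit of $(G_n)$ is therefore a member of $\overline{\mathcal F}$ contained in $\mathcal N$. Compactness of $\mathcal C$ and D1 give $\limsup_n\rho(G_n,\mathcal N)\le2\varepsilon$.

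Let $B_n=G_n\cup\mathcal N$. By (2) and D1, $\rho(B_n,\mathcal N)\to0$. By D3,
$$\rho(\hat N_n,\mathcal N)\le\max\{\varepsilon,\rho(G_n,B_n)-\varepsilon\}+\rho(B_n,\mathcal N),$$
and the right side has limit superior at most $\varepsilon$. Part (b) is proved in Appendix A.5. ∎

The closure in Definition 4.1 matters. For the coin of Example 3.1, consider $[0.4,0.5]$ together with all singletons $\{p\}$, $0.5<p\le0.6$. No two members are nested, but $\{0.5\}$ lies in the closure. The best asymptotic error for the lower probability of heads is $0.05$.

On the other hand, very large families have gap zero.

**Corollary 4.3.** *If the average imprecision*
$$\mu(\mathcal N)=\int_{[0,1]^k}\big(\overline R_{\mathcal N}(\ell)-\underline R_{\mathcal N}(\ell)\big)\,d\ell$$
*is known, there is a consistent estimator for $\rho_{\rm prev}$. If $\nu(\mathcal N)=\int_K\operatorname{dist}(p,\mathcal N)\,dp$ is known, where $dp$ is $d$-dimensional volume, there is a consistent estimator for $d_H$.*

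*Proof.* Both functionals are continuous, so their level sets are closed. Let $G\subseteq\mathcal N$. The integrands for $G$ and $\mathcal N$ are continuous and pointwise ordered, so they coincide if the integrals agree. Thus $\mu(G)=\mu(\mathcal N)$ implies $\rho_{\rm prev}(G,\mathcal N)=0$, and $\nu(G)=\nu(\mathcal N)$ implies $G=\mathcal N$. Each level set has nesting gap zero. ∎

For a coin, this says that whoever knows the length of the interval of cluster points can learn both endpoints, however slowly the frequencies move. The functionals $\mu$ and $\nu$ play the role of the size functions of Whitney (1933).

## 5 The Size of the Oracle

For exact consistency, one real number suffices and countably many answers do not. With a positive tolerance, the number of answers becomes finite.

**Definition 5.1.** An *oracle with $s$ answers* is a map $o:\mathcal C\to\{1,\dots,s\}$. It *permits error $\varepsilon$* if there are estimators $\hat N^1,\dots,\hat N^s$ such that $\hat N^{o(\mathcal N)}$ is $\varepsilon$-accurate at $\mathcal N$ for every $\mathcal N\in\mathcal C$.

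For $\eta>0$, a chain $\mathcal N_1\subseteq\dots\subseteq\mathcal N_L$ in $\mathcal C$ is *$\eta$-separated* if $\rho(\mathcal N_j,\mathcal N_{j+1})>\eta$ for all $j<L$. Let $\Lambda_\rho(\eta)$ be the largest possible $L$.

By D2, any two members of such a chain are more than $\eta$ apart. Hence $\Lambda_\rho(\eta)$ is finite, by D1 and compactness. Our main theorem identifies it with the size of the smallest oracle.

**Theorem 5.2.** *For every criterion $\rho$ and every $\varepsilon>0$, the least number of answers of an oracle that permits error $\varepsilon$ is exactly $\Lambda=\Lambda_\rho(2\varepsilon)$. Moreover, for any $s$ estimators there is $\mathcal N\in\mathcal C$ with*
$$\underline P_{\mathcal N}\Big(\limsup_n\min_{i\le s}\rho(\hat N^i_n,\mathcal N)\le\varepsilon\Big)\le\frac s\Lambda.\tag{3}$$

The minimum in (3) is taken afresh at each $n$. The lower bound therefore holds even for an oracle that sees all the data and changes its answer at every step. For the upper bound, a single answer depending only on $\mathcal N$ is enough.

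*Proof.* Take a $2\varepsilon$-separated chain $\mathcal N_1,\dots,\mathcal N_\Lambda$. It is also $2\varepsilon'$-separated for some $\varepsilon'>\varepsilon$, so each estimate is within $\varepsilon'$ of at most one member. The indicators of the events $\{\min_i\rho(\hat N_n^i,\mathcal N_j)\le\varepsilon'\}$ thus sum to at most $s$. Theorem 3.2 and (1) give (3) for some $\mathcal N_j$. In particular, fewer than $\Lambda$ answers do not suffice.

For the converse, let $h(A)$ be the length of the longest $2\varepsilon$-separated chain whose members are contained in $A\in\mathcal C$. This function is increasing and takes values in $\{1,\dots,\Lambda\}$. Each $\mathcal N^\delta$ is connected because $K$ is convex. Define
$$o(\mathcal N)=\min_{\delta>0}h(\mathcal N^\delta).$$
By Theorem 4.2, it suffices to show that each nonempty family $\{o=j\}$ has nesting gap at most $2\varepsilon$.

Suppose instead that $o(\mathcal N)=o(G_i)=j$ for all $i$, that $G_i\to G\subseteq\mathcal N$, and that $\rho(G,\mathcal N)>2\varepsilon$. For small $\delta$ we have both $h(\mathcal N^\delta)=j$ and $\rho(G^\delta,\mathcal N^\delta)>2\varepsilon$. For large $i$, the set $G^\delta$ contains $G_i^{\delta/2}$, and hence a $2\varepsilon$-separated chain of length $j$. By D2, appending $\mathcal N^\delta$ keeps this chain separated. Then $h(\mathcal N^\delta)\ge j+1$, a contradiction. ∎

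It remains to find the longest chains, which is a question of geometry. Let $\theta_d$ be the maximal density of a packing of equal balls in $\mathbb R^d$.

**Theorem 5.3.**

*(a) One gamble. If $\mathcal L=\{\ell\}$ and $w=\overline R_K(\ell)-\underline R_K(\ell)>0$, then $\Lambda_{\rho_{\mathcal L}}(2\varepsilon)=\lceil w/(2\varepsilon)\rceil$.*

*(b) The cluster set. As $\varepsilon\to0$,*
$$\Lambda_{d_H}(2\varepsilon)=(1+o(1))\,\frac{\theta_d\operatorname{vol}_d(K)}{\kappa_d\,\varepsilon^d}.$$

*(c) The lower prevision. As $\varepsilon\to0$, $\Lambda_{\rho_{\rm prev}}(2\varepsilon)=\Theta(\varepsilon^{-(d+1)/2})$, with constants depending on $k$ and $K$. If $K=\Delta^k$, there are absolute constants $c,C>0$ such that*
$$(c/\varepsilon)^{k/2}\le\Lambda_{\rho_{\rm prev}}(2\varepsilon)\le(C/\varepsilon)^{k/2}\qquad\text{for all }k\ge2,\ 0<\varepsilon\le1/2.$$

The proof is in Appendix A.6.

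Parts (a) and (c) give very different pictures of what the data are worth. For one gamble they save nothing, since $\lceil w/(2\varepsilon)\rceil$ answers already let the oracle announce $\underline R_{\mathcal N}(\ell)$ to within $\varepsilon$. To announce the whole lower prevision without data, it would have to describe a convex set. For $d\ge2$ this takes $\Theta(\varepsilon^{-(d-1)/2})$ bits (Dudley, 1974; Bronshtein, 1976). With the data, $\frac{d+1}2\log_2(1/\varepsilon)+O(1)$ bits are necessary and sufficient.

### 5.1 A Comparison to Identification in the Limit

Our closest methodological relatives come from the learning of languages from positive examples (Gold, 1967; Angluin, 1980). Lemma A.2 adapts the locking sequences of Blum & Blum (1975). Pitt (1989) relates success probabilities to the size of a team of learners. Charikar et al. (2025) show that a countable collection of languages is identifiable with lists of size $s$ exactly when it splits into $s$ identifiable collections, and Theorem 5.2 exhibits the same equivalence between lists and partitions.

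The obstructions differ, however. An observed word belongs to the language for good, and every finite collection of languages is identifiable. An observed frequency may never recur, and two nested cluster sets already defeat every estimator.

Three further ideas have precedents. Looking backwards through the most recent visits resembles the latest appearance record of Gurevich & Harrington (1982). Minimality within a closed family of compact sets, which is the case $\rho=d_H$, $\varepsilon=0$ of Theorem 4.2, appears in effective form in Amir & Hoyrup (2022), where it governs when a compact set can be computed from outer approximations. Finally, our oracle is a metric version of Mirsky's (1971) partition of an ordered set by height.

## 6 Discussion

The negative result of Fröhlich & Williamson (2024) extends from window estimators to all estimators, and we have measured the missing information exactly. The data cannot locate the true cluster set within a chain of nested candidates. Once the amount of imprecision is supplied, they determine the rest of the lower prevision. A modeller who is unwilling to assume a rate of oscillation can thus assume a size instead.

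All of our guarantees are asymptotic, and we make no claim about computational efficiency. The upper bounds hold for individual sequences and do not use independence. The lower bounds use the freedom, present in Definition 2.1, to postpone an excursion for arbitrarily long, and they need not survive a constraint on rates. We have not determined the leading constant in Theorem 5.3(c), nor treated infinite $\Omega$.

## References

D. E. Amir and M. Hoyrup. Strong computable type. arXiv:2210.08309, 2022.

D. Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8, 1956.

L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17:393–398, 1976.

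M. E. G. V. Cattaneo. Empirical interpretation of imprecise probabilities. In *ISIPTA*, PMLR 62:61–72, 2017.

M. Charikar, C. Pabbaraju and A. Tewari. A characterization of list language identification in the limit. arXiv:2511.04103, 2025.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

C. Fröhlich, R. Derr and R. C. Williamson. Strictly frequentist imprecise probability. *International Journal of Approximate Reasoning*, 168:109148, 2024.

C. Fröhlich and R. C. Williamson. Data models with two manifestations of imprecision. arXiv preprint, April 2024.

E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

Y. Gurevich and L. Harrington. Trees, automata, and games. In *STOC*, pp. 60–65, 1982.

K. T. Kelly. *The Logic of Reliable Inquiry*. Oxford University Press, 1996.

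A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2):3–86, 1959.

A. Kumar and T. L. Fine. Stationary lower probabilities and unstable averages. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 69:1–17, 1985.

L. Mirsky. A dual of Dilworth's decomposition theorem. *American Mathematical Monthly*, 78:876–877, 1971.

A. B. Nobel, G. Morvai and S. R. Kulkarni. Density estimation from an individual numerical sequence. *IEEE Transactions on Information Theory*, 44:537–541, 1998.

L. Pitt. Probabilistic inductive inference. *Journal of the ACM*, 36:383–433, 1989.

P. Walley and T. L. Fine. Towards a frequentist theory of upper and lower probability. *The Annals of Statistics*, 10:741–761, 1982.

H. Whitney. Regular families of curves. *Annals of Mathematics*, 34:244–270, 1933.

## A Appendix

### A.1 Proof of Lemma 2.3

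D1 holds for $\rho_{\mathcal L}$ with the constant $\sup_{\ell\in\mathcal L}\|\ell\|$. D2 holds because $\underline R_A(\ell)$ decreases as $A$ grows, and because $d_H(A,B)=\max_{b\in B}\operatorname{dist}(b,A)$ for $A\subseteq B$. For D3, let $B\supseteq A$ and $D=\rho(A,B)$.

If $\rho=d_H$, take $A^{[\varepsilon]}=A^\varepsilon$. Each of its points is within $\varepsilon$ of $B$. Moving from $b\in B$ straight towards a nearest point of $A$, we stay in $K$ and enter $A^\varepsilon$ after a distance of at most $\max\{0,D-\varepsilon\}$.

If $\rho=\rho_{\mathcal L}$, take
$$A^{[\varepsilon]}=\{p\in K:\langle\ell,p\rangle\ge\underline R_A(\ell)-\varepsilon\text{ for all }\ell\in\mathcal L\}.$$
On $\mathcal L$ we have $\underline R_{A^{[\varepsilon]}}\ge\underline R_A-\varepsilon\ge\underline R_B-\varepsilon$. Put $\lambda=1$ if $D\le\varepsilon$, and $\lambda=\varepsilon/D$ otherwise. Since $\lambda D\le\varepsilon$, the point $(1-\lambda)a+\lambda b$ lies in $A^{[\varepsilon]}$ for all $a\in A$ and $b\in B$. Choosing $a$ and $b$ to minimize a given $\ell\in\mathcal L$ yields
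$$\underline R_{A^{[\varepsilon]}}(\ell)-\underline R_B(\ell)\le(1-\lambda)D=\max\{0,D-\varepsilon\}.\qquad∎$$

### A.2 Proof of Theorem 3.2

We need two helper lemmas. Call a finite or infinite sequence of points of $K$ an *itinerary*. The first lemma makes the averages follow an itinerary without knowing its future. This is an online version of the existence statement of Fröhlich & Williamson (2024), and its rounding step is the argument of Blackwell (1956).

**Lemma A.1 (Steering lemma).** *There is a map $x\mapsto m(x)$ from $K^\infty$ to $\mathcal M^\infty$ such that $m_1,\dots,m_{t!}$ depend only on $x_1,\dots,x_t$, and such that $\|x_{t+1}-x_t\|\to0$ implies $\operatorname{CP}(\bar m_n)=\operatorname{CP}(x_t)$.*

*Proof.* Put $q_1=x_1$, and $q_i=x_t$ for $(t-1)!<i\le t!$, $t\ge2$. The averages satisfy $\|\bar q_{t!}-x_t\|\le\sqrt2/t$. For $t!\le n\le(t+1)!$, the point $\bar q_n$ lies on the segment from $\bar q_{t!}$ to $x_{t+1}$, so
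$$\|\bar q_n-x_t\|\le\sqrt2/t+\|x_{t+1}-x_t\|.$$
Hence $\operatorname{CP}(\bar q_n)=\operatorname{CP}(x_t)$ when the steps tend to zero.

A linear function has the same infimum on $\mathcal M$ as on $K$. For each $z\in\mathbb R^k$ we can thus fix $g(z)\in\mathcal M$ with $\langle z,g(z)-q\rangle\le1$ for all $q\in K$. Set
$$S_0=0,\qquad m_i=g(S_{i-1}),\qquad S_i=S_{i-1}+m_i-q_i.$$
Then $\|S_i\|^2\le\|S_{i-1}\|^2+4$, and so $\|\bar m_n-\bar q_n\|=\|S_n\|/n\le2/\sqrt n$. ∎

A finite itinerary $\tau$ of length $t$ therefore determines the law $Q_\tau$ of the first $t!$ outcomes. Under $Q_\tau$, estimators are always evaluated at time $t!$. For a score we write $u(\tau)=\mathbb E_{Q_\tau}[u_{t!}]$.

A *trap* is a triple $c=(\sigma,\mathcal N,\delta)$, where $\mathcal N\in\mathcal C$, $\delta>0$, and $\sigma$ is a finite itinerary ending in $\mathcal N$. Let $[c]$ be the set of finite itineraries obtained from $\sigma$ by appending zero or more points, each lying in $U_\delta(\mathcal N)$ and at distance less than $\delta$ from its predecessor. We will use the following observation.

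$(\ast)$ *Any $\tau\in[c]$ can be extended within $[c]$ so as to end at any prescribed point of $U_\delta(\mathcal N)$.*

Indeed, the last point of $\tau$ and the prescribed point are each one admissible step away from $\mathcal N$. Since $\mathcal N$ is connected, any two of its points are joined within $\mathcal N$ by finitely many steps shorter than $\delta$.

**Lemma A.2 (Locking lemma).** *Let $c=(\sigma,\mathcal N,\delta)$ be a trap, and let $\mathcal N'\in\mathcal C$ satisfy $\mathcal N'\subseteq U_\delta(\mathcal N)$. If $u$ is a score and $\alpha<v_{\mathcal N'}(u)$, there is a trap $c'=(\sigma',\mathcal N',\delta')$ with $[c']\subseteq[c]$ and $u(\tau)>\alpha$ for all $\tau\in[c']$.*

*Proof.* By compactness, choose $0<\delta_0\le\delta$ with $U_{\delta_0}(\mathcal N')\subseteq U_\delta(\mathcal N)$. By $(\ast)$, choose $\sigma_1\in[c]$ ending in $\mathcal N'$. Suppose that no suitable $c'$ exists.

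Given $\sigma_i\in[c]$ ending in $\mathcal N'$, the trap $c_i=(\sigma_i,\mathcal N',\delta_0/i)$ satisfies $[c_i]\subseteq[c]$. Hence some $\tau_i\in[c_i]$ has $u(\tau_i)\le\alpha$. Using $(\ast)$ repeatedly, extend $\tau_i$ to a strictly longer $\sigma_{i+1}\in[c_i]$ whose new part visits every point of a finite $1/i$-net of $\mathcal N'$ and ends in $\mathcal N'$.

The $\sigma_i$ define an infinite itinerary $x$. Its steps and its distance to $\mathcal N'$ tend to zero, and it visits all the nets, so $\operatorname{CP}(x_t)=\mathcal N'$. By Lemma A.1, $m(x)\in\mathcal M^\infty_{\to\mathcal N'}$. The prefixes $\tau_i$ show that $\liminf_n\mathbb E_{P_{m(x)}}[u_n]\le\alpha$, contradicting $\alpha<v_{\mathcal N'}(u)$. ∎

*Proof of Theorem 3.2.* Fix numbers $\alpha_j<v_{\mathcal N_j}(u^j)$. Start from the *initial trap* $((p),K,1)$, for any $p\in K$. Apply Lemma A.2 successively to $\mathcal N_L,\mathcal N_{L-1},\dots,\mathcal N_1$, with the corresponding scores and thresholds. This is possible because the sets decrease. An itinerary $\tau$ in the last trap belongs to all earlier ones, so
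$$\sum_j\alpha_j<\sum_ju^j(\tau)\le s.$$
Now let $\alpha_j\uparrow v_{\mathcal N_j}(u^j)$. ∎

### A.3 Proof of Theorem 3.3(b)

It suffices to show that $\mathcal S=\{\pi>1/L\}$ is nowhere dense for each integer $L\ge2$. Suppose that $\mathcal S$ is dense in $O_1\cap\mathcal C\ne\emptyset$, where $O_1$ is open in $\mathcal K$. The singletons form a closed set, and each is a limit of nondegenerate segments in $K$. We may therefore assume that $O_1$ contains no singleton.

Let $c_0$ be the initial trap. At the start of round $j$, we have a trap $c_{j-1}=(\sigma_{j-1},\mathcal N_{j-1},\delta_{j-1})$ and an open set $O_j\subseteq O_1$ that meets $\mathcal C$ and whose members are contained in $U_{\delta_{j-1}}(\mathcal N_{j-1})$.

Choose $\mathcal N_j\in\mathcal S\cap O_j$. Choose $a>0$ such that $4a<\operatorname{diam}\mathcal N_j$ and the closed ball of radius $2a$ around $\mathcal N_j$ in $\mathcal K$ lies in $O_j$. Let $\mathcal B_j$ be the closed ball of radius $a$ with the same centre. By (1) and Lemma A.2, there is a trap $c_j=(\sigma_j,\mathcal N_j,\delta_j)$ with $[c_j]\subseteq[c_{j-1}]$ and
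$$Q_\tau(\hat N\in\mathcal B_j)>1/L\qquad\text{for all }\tau\in[c_j].$$
Define the open set
$$O_{j+1}=\{A\in O_j\setminus\mathcal B_j:A\subseteq U_{\delta_j}(\mathcal N_j)\}.$$

We check that it meets $\mathcal C$. Let $0<\zeta<\min\{a,\delta_j\}$. By connectedness there is a polygonal path $f:[0,1]\to K$, with vertices in $\mathcal N_j$ and edges shorter than $\zeta$, that passes through a $\zeta$-net of $\mathcal N_j$. The continuous function $t\mapsto d_H(f([0,t]),\mathcal N_j)$ exceeds $2a$ at $t=0$ and is below $a$ at $t=1$. Where it equals $2a$, the set $f([0,t])$ belongs to $O_{j+1}\cap\mathcal C$.

After $L$ rounds, the balls $\mathcal B_1,\dots,\mathcal B_L$ are disjoint. For $\tau\in[c_L]$, each contains the estimate with $Q_\tau$-probability above $1/L$, which is impossible. ∎

### A.4 Proof of Theorem 3.4

After an increasing affine transformation of $\ell$ and of the estimators, there are $a,b\in\mathcal M$ with $\langle\ell,a\rangle=0$ and $\langle\ell,b\rangle=-1$. Identify $y\in[0,1]$ with $(1-y)a+yb$. If the cluster set is $[0,y]$, the estimand is almost surely $-y$. Replacing each $T^e$ by $-T^e$, we need $y$ and $m\in\mathcal M^\infty_{\to[0,y]}$ with $P_m(T_n^e\to y)=0$ for all $e$.

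We choose $y$ and the itinerary together. A *condition* is a triple $c=(\sigma,I,\delta)$, where $\sigma$ is a finite itinerary in $[0,1]$ ending at $0$, $I\subseteq[0,1]$ is a nondegenerate closed interval, and $\delta>0$. Let $X(c)$ be the set of finite extensions of $\sigma$ by zero or more points of $[0,\max I]$, with steps shorter than $\delta$.

For $c'=(\sigma',I',\delta')$, write $c'\preceq c$ if $\sigma'\in X(c)$, $I'\subseteq I$ and $\delta'\le\delta$. This implies $X(c')\subseteq X(c)$, and $\preceq$ is reflexive and transitive.

**Lemma A.3.** *For every real-valued estimator $T$, integer $L\ge2$ and condition $c$, there are $c'=(\sigma',I',\delta')\preceq c$ and an open set $O\subseteq\mathbb R$ containing $I'$ with the following property: for every $c''\preceq c'$, some $\tau\in X(c'')$ has $Q_\tau(T\in O)\le1/L$.*

*Proof.* Suppose not, and write $c=(\sigma_0,I,\delta_0)$. Choose nondegenerate closed subintervals $I_1,\dots,I_L$ of $I$, ordered from right to left, with disjoint open neighbourhoods $O_1,\dots,O_L$.

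For $j=1,\dots,L$, apply the supposition to $c'_j=(\sigma_{j-1},I_j,\delta_{j-1})\preceq c$ and $O_j$. This gives $c''_j=(\sigma_j,J_j,\delta_j)\preceq c'_j$ such that $Q_\tau(T\in O_j)>1/L$ for all $\tau\in X(c''_j)$. For $j<L$ we have $\max I_{j+1}<\max J_j$, and so
$$X(c''_{j+1})\subseteq X(c'_{j+1})\subseteq X(c''_j).$$
Thus $Q_{\sigma_L}$ gives probability above $1/L$ to each of $L$ disjoint events, a contradiction. ∎

List the pairs $(e,L)$, $L\ge2$, so that each occurs infinitely often, and start from any condition. At a stage labelled $(e,L)$, update the current condition $c=(\sigma,I,\delta)$ as follows.

1. If the pair occurs for the first time, replace $c$ by the condition $c'$ that Lemma A.3 provides for $T^e$ and $L$. Record the open set as $O_{e,L}$.
2. Choose $\tau\in X(c)$ with $Q_\tau(T^e\in O_{e,L})\le1/L$. This is possible because the conditions only decrease in $\preceq$.
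3. Extend $\tau$ within $X(c)$ by walking to $\max I$ and back to $0$, and make this the new $\sigma$. Replace $I$ by its left half and $\delta$ by $\delta/2$.

The intervals shrink to a point $y$, which lies in every $O_{e,L}$. The resulting infinite itinerary $x$ has steps tending to zero. Its upper limit is $y$, and it sweeps $[0,y]$ at every stage, so its cluster set is $[0,y]$. Put $m=m(x)$. By Fatou's lemma and step 2,
$$P_m(T_n^e\to y)\le\liminf_nP_m(T_n^e\in O_{e,L})\le1/L$$
for all $e$ and $L$. Letting $L\to\infty$ and taking the union over $e$ completes the proof. ∎

### A.5 Proof of Theorem 4.2(b)

Choose $\mathcal N\in\mathcal F$, $G\in\overline{\mathcal F}$ and $\varepsilon'>\varepsilon$ with $G\subseteq\mathcal N$ and $\rho(G,\mathcal N)>2\varepsilon'$. Suppose that the lower probability in question exceeds $1/2$ at every member of $\mathcal F$.

By (1) and Lemma A.2, applied to the initial trap, there is a trap $c=(\sigma,\mathcal N,\delta)$ with $Q_\tau(\rho(\hat N,\mathcal N)\le\varepsilon')>1/2$ for all $\tau\in[c]$. Choose $\mathcal N'\in\mathcal F$ so close to $G$ that $\mathcal N'\subseteq U_\delta(\mathcal N)$ and $\rho(\mathcal N',\mathcal N)>2\varepsilon'$. A second application of the lemma gives $\tau\in[c]$ with $Q_\tau(\rho(\hat N,\mathcal N')\le\varepsilon')>1/2$. By the triangle inequality the two events are disjoint, a contradiction. ∎

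### A.6 Proof of Theorem 5.3

Throughout, $\eta=2\varepsilon$, and $V$ is the $d$-dimensional linear space parallel to $K$. Every vector in $V$ is orthogonal to $\mathbf 1=(1,\dots,1)$.

**Part (a).** Along an $\eta$-separated chain, $\underline R_{\mathcal N_j}(\ell)$ falls by more than $\eta$ at each step, so $(L-1)\eta<w$. Conversely, every such $L$ is attained by equally spaced initial pieces of a segment from a maximizer to a minimizer of $\ell$ in $K$. The largest such $L$ is $\lceil w/\eta\rceil$.

**Part (b).** Let $\operatorname{Pack}(\eta)$ be the largest number of points of $K$ with mutual distances above $\eta$. We use the classical asymptotic formula for a $d$-dimensional convex body (Kolmogorov & Tikhomirov, 1959):
$$\operatorname{Pack}(\eta)=(1+o(1))\,\frac{\theta_d\operatorname{vol}_d(K)}{\kappa_d(\eta/2)^d}\qquad(\eta\to0).\tag{4}$$
Given an $\eta$-separated chain, choose $x_1\in\mathcal N_1$, and for $j\ge2$ choose $x_j\in\mathcal N_j$ with $\operatorname{dist}(x_j,\mathcal N_{j-1})>\eta$. These points show that $\Lambda_{d_H}(\eta)\le\operatorname{Pack}(\eta)$.

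For the reverse bound we must connect the points of a packing without coming close to those not yet used. Translate so that $0\in K$. Fix $\xi>0$ and put $R=(1+\xi)/\xi$. From a largest set with mutual distances above $(1+\xi)\eta$, discard the points of norm at most $R\eta$. By comparing volumes, there are at most $(2R+1)^d$ of these.

Order the remaining points $x_1,x_2,\dots$ by nondecreasing norm, and let $\mathcal N_j=\bigcup_{i\le j}[0,x_i]\in\mathcal C$. For $i<j$ and $t\in[0,1]$,
$$\begin{aligned}\|x_j-tx_i\|^2&=t\|x_j-x_i\|^2+(1-t)\|x_j\|^2-t(1-t)\|x_i\|^2\\&\ge t\|x_j-x_i\|^2+(1-t)^2\|x_i\|^2.\end{aligned}$$
If $t\ge1/(1+\xi)$, the first term of the last line exceeds $\eta^2$. Otherwise $1-t>1/R$, and the second term does. So $\operatorname{dist}(x_j,\mathcal N_{j-1})>\eta$, and
$$\Lambda_{d_H}(\eta)\ge\operatorname{Pack}((1+\xi)\eta)-(2R+1)^d.$$
Apply (4), and then let $\xi\to0$.

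**Part (c), upper bound.** Let $\eta\le1$, let $a=k^{-1/2}$, and let $B$ be the closed ball of radius $a$ around $0$ in $V$. We measure progress along a chain by
$$\Phi(A)=\operatorname{vol}_d(\operatorname{co}A+B).$$
Suppose $A\subseteq A'$ and $\rho_{\rm prev}(A,A')>\eta$. There are $\ell\in[0,1]^k$ and $p\in A'$ with $\langle\ell,q-p\rangle>\eta$ for all $q\in\operatorname{co}A$. The projection of $\ell$ onto $V$ is nonzero and has norm at most $\sqrt k$. Its normalization $e$ therefore satisfies $\langle e,q-p\rangle>a\eta$ on $\operatorname{co}A$. Consequently the cap
$$\{p+z:z\in B,\ \langle e,z\rangle\le-a(1-\eta)\}$$
lies in $\operatorname{co}A'+B$ and misses $\operatorname{co}A+B$.

This cap contains a cone of height $a\eta$ over a $(d-1)$-ball of radius $a\sqrt\eta$. Each step of the chain thus increases $\Phi$ by at least $\kappa_{d-1}a^d\eta^{(d+1)/2}/d$. The initial value $\Phi(\mathcal N_1)\ge\operatorname{vol}_d(B)$ is also at least this large. Hence
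$$\Lambda_{\rho_{\rm prev}}(\eta)\le\frac{d\,k^{d/2}\operatorname{vol}_d(K+B)}{\kappa_{d-1}}\ \eta^{-(d+1)/2}.\tag{5}$$

**Part (c), lower bound.** The following lemma in effect stacks, on concentric spheres, the separated caps that Dudley (1974) uses on a single sphere.

**Lemma A.4 (Shell lemma).** *Let $Y\subset V$ be compact and contain the unit ball of $V$, and let $\beta>0$. There are $y_1,\dots,y_L\in Y$ with*
$$L\ge\frac{\operatorname{vol}_d(Y)}{8\kappa_{d-1}\beta^{(d+1)/2}}\qquad\text{and}\qquad\langle y_j,y_j-y_i\rangle>\beta/2\quad\text{for all }i<j.$$

*Proof.* The set $Y'=\{y\in Y:\|y\|\ge1/2\}$ has at least half the volume of $Y$. Say that $y$ and $y'$ *clash* if both $\|y-y'\|^2\le\beta$ and $\big|\|y\|^2-\|y'\|^2\big|\le\beta$. Take a maximal subset of $Y'$ in which no two distinct points clash. It is finite, since $Y'$ is bounded and all sufficiently close pairs clash. By maximality, every point of $Y'$ clashes with a chosen point.

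If $y+z$ clashes with $y\in Y'$, then $\|z\|\le\sqrt\beta$ and $|\langle y,z\rangle|\le\beta$. So $z$ lies in a cylinder of radius $\sqrt\beta$ and height $2\beta/\|y\|\le4\beta$, whose volume is at most $4\kappa_{d-1}\beta^{(d+1)/2}$. This gives the bound on $L$.

Order the chosen points by nondecreasing norm. For $i<j$,
$$2\langle y_j,y_j-y_i\rangle=(\|y_j\|^2-\|y_i\|^2)+\|y_j-y_i\|^2.$$
Both summands are nonnegative, and one of them exceeds $\beta$. ∎

Suppose in addition that $Y\subseteq[-1,1]^k$, and that $p_0+bY\subseteq K$ for some $p_0$ and $b>0$. Apply the lemma with $\beta=4\eta/b$, and put
$$p_j=p_0+by_j,\qquad\mathcal N_j=\operatorname{co}\{p_1,\dots,p_j\},\qquad\ell_j=(\mathbf 1-y_j)/2\in[0,1]^k.$$
For $1\le i<j$ we have $\langle\ell_j,p_i-p_j\rangle=\frac b2\langle y_j,y_j-y_i\rangle>\eta$. The chain $(\mathcal N_j)$ is thus $\eta$-separated, and
$$\Lambda_{\rho_{\rm prev}}(\eta)\ge\frac{\operatorname{vol}_d(Y)}{8\kappa_{d-1}}\Big(\frac b{4\eta}\Big)^{(d+1)/2}.\tag{6}$$
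For general $K$, let $Y$ be the unit ball of $V$ and $b$ the inradius of $K$ within its affine hull. Then (5) and (6) give the order $\eta^{-(d+1)/2}$.

**Part (c), the full simplex.** Now let $K=\Delta^k$, so that $d=k-1$. Every point of $K+B$ has $1$-norm at most $2$. Deleting the last coordinate divides $d$-dimensional volume by $\sqrt k$, and maps $K+B$ into a cross-polytope of volume $4^{k-1}/(k-1)!$. This bounds $\operatorname{vol}_d(K+B)$ in (5).

In (6), take $Y=V\cap[-1,1]^k$, $p_0=\mathbf 1/k$ and $b=1/k$. By the Brunn–Minkowski inequality and symmetry, $Y$ is the largest section of the cube parallel to $V$. The cube has volume $2^k$ and width $2\sqrt k$ in the direction of $\mathbf 1$, so $\operatorname{vol}_d(Y)\ge2^{k-1}/\sqrt k$. Together,
$$\frac{\eta^{-k/2}}{16\sqrt k\,\kappa_{k-2}\,k^{k/2}}\ \le\ \Lambda_{\rho_{\rm prev}}(\eta)\ \le\ \frac{4^{k-1}k^{k/2}}{(k-2)!\,\kappa_{k-2}}\,\eta^{-k/2}.$$
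Stirling's formula gives $(k-2)!=k^ke^{O(k)}$ and $\kappa_{k-2}=k^{-k/2}e^{O(k)}$, with absolute implied constants. Both bounds are therefore $e^{O(k)}\eta^{-k/2}$, as claimed. ∎
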